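\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\OPT{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}

\title{Statistical Estimation with Colluding Data Sources:\\ The Dimension Is the Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A statistician who pays strategic workers for noisy labels, and never learns the truth, can attain the optimum of estimation error plus effort, provided that the workers act alone. We determine what happens when they pool measurements, fabricate labels and share payments. For regression with $d$ parameters, the largest coalition that can be deterred has exactly $d$ members, however large the workforce. Against coalitions of size $d$ we give an explicit mechanism that pays each worker only his effort, and whose cost approaches the optimum when individual workers are small. Against coalitions of size $d+1$, no payments of bounded second moment sustain any effort at all, even if the noise is known to be Gaussian. For Gaussian noise we also characterize the families of coalitions that can be deterred, and show how to get past the threshold. Two trusted noisy labels restore the optimum against all coalitions. Without them, in a large population of identical workers, paying coalitions to identify themselves costs at most $3+o(1)$ times the optimum.
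\end{abstract}

\section{Introduction}

Much of the data behind modern predictions is bought from laboratories, contractors and crowds whose diligence the buyer cannot observe. Cai, Daskalakis and Papadimitriou \cite{CDP} showed that this need not cost the buyer anything extra. In their model a Statistician wants to fit an unknown function. She hands a point to each of $n$ workers, and receives a label whose variance falls with the worker's hidden effort. She pays each worker a fee, less a multiple of the squared distance between his label and the prediction made from everybody else's. With the right constants, each worker's dominant choice is the socially optimal effort, and his expected pay equals that effort. Her loss plus payments is then $\OPT$, which is what she would achieve if she could give orders.

In such a mechanism the only witnesses against a worker are other workers. But workers talk to each other, and one vendor may stand behind many accounts. Suppose that the function is a constant, that variance is inversely proportional to effort, and that $n$ is large. A group of $k$ workers can submit the average of their measurements under all $k$ names. Each now looks $k$ times more precise, and the group responds by cutting its effort by a factor of about $\sqrt k$. If everybody belongs to such a group, the Statistician pays more than she planned and her error is about $\sqrt k$ times larger. We ask: \emph{how many colluders can a mechanism withstand, and at what price?} We allow a coalition to
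\begin{itemize}
\item choose the efforts of its members jointly;
\item pool their measurements and then submit any labels it likes;
\item redistribute their payments.
\end{itemize}

One might expect the answer to be a fraction of $n$, at a price that grows with the size of the coalitions. It turns out that the relevant quantity is the number $d$ of parameters of the model. \emph{Coalitions of $d$ workers can be deterred for free, and coalitions of $d+1$ workers cannot be deterred at any price.}

The first half (Theorem~\ref{thm:pos}) rests on a feature of regression that is absent when workers are checked by repeating each other's tasks. If the points are in general position, the true labels of any $d$ workers are unrelated unknowns, so the members of a coalition have nothing to tell each other. The workforce as a whole still predicts every label. We turn this into payments under which no worker's effort affects another's expected pay, and no joint distortion of the labels is rewarded.

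The second half (Theorem~\ref{thm:neg}) is our main technical result. Any $d+1$ true labels satisfy a linear relation, so $d+1$ workers can observe one combination of their own errors. To keep them honest, the mechanism must charge them for errors that agree with each other. Yet it cannot charge for the error on which everybody agrees, since that is indistinguishable from a change in the unknown function. A determinant identity shows that these demands are incompatible for every choice of points and payments, unless no one is asked to work.

The proof also indicates how to escape. The barrier disappears if the Statistician has two noisy labels of her own, or knows one division of the workforce that no coalition crosses (Theorem~\ref{thm:trust}). If she has neither, she can buy such a division from the coalitions themselves, at a total cost of about $3\cdot\OPT$ (Theorem~\ref{thm:confess}).

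\subsection{Related Work}

Work following \cite{CDP} has considered privacy costs \cite{CIL}, competing buyers \cite{WDRS}, fabrication in data sharing \cite{CZK}, and privately known quality \cite{HWB}. The incentive guarantees in these papers concern individual deviations. Group strategyproof regression is studied in \cite{CPPS}, in a model without money or effort where agents want to move the fitted function. We know of no earlier mechanism that attains $\OPT$ against coalitions without ground truth, and of no earlier link between coalition size and the dimension of the model.

\paragraph{Relation to Peer Prediction.} Peer prediction \cite{MRZ} also scores reports against each other. The work closest to ours is that of Jurca and Faltings \cite{JF}. For binary signals and a known prior, they use linear programming to find payments that resist coalitions with transferable utility. Han et al.\ \cite{HSTX} compute the coalition size at which the mechanism of \cite{MRZ} fails, when colluders do not share signals. In both papers the tolerable size grows with the population. Theorem~\ref{thm:neg} shows that with real labels and continuous effort it does not, whatever the mechanism. Gains from pooling reports under proper scoring rules are studied in \cite{CS}, and the use of scarce trusted labels in \cite{GWL}.

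\paragraph{Relation to Contract Theory.} Theorem~\ref{thm:trust} makes each coalition bear its own effect on the principal's loss. This principle is familiar from team incentives \cite{Hol} and collusion-proof implementation \cite{CK}; here it must be applied to a loss that is never observed. Theorem~\ref{thm:confess} borrows the idea of rewarding disclosure from leniency programs \cite{MP}.

\paragraph{Comparison to Secret Sharing.} Our solution concept adapts the $k$-resilient equilibrium of \cite{ADGH}, and general position plays the role that it has in Shamir's scheme \cite{Sha}. Three other tools are borrowed. The variance estimator in Theorem~\ref{thm:pos} is from \cite{HRK,Rao}. Averaging over wide priors is the classical method for invariant decision problems \cite{LC}. The weights in Theorem~\ref{thm:neg} are those of volume sampling; see \cite{DW}.

\section{Estimation with Colluding Workers: the Model}

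The unknown function is $f(x)=\theta^\top x$, where $\theta\in\R^d$ and $x$ ranges over a set $\D\subseteq\R^d$. Identifying points with their feature vectors, this covers linear, polynomial and finite-dimensional kernel regression. We write $|v|$ for the Euclidean norm. For $B\succeq0$ we write $\langle v,w\rangle_B=v^\top Bw$ and $\|v\|_B^2=\langle v,v\rangle_B$. If $M$ is the second moment matrix of the test point, an estimate $\hat\theta$ has loss $\|\hat\theta-\theta\|_M^2$.

\begin{definition}[Worker]
Worker $i$ has a known function $\sigma_i:[0,\infty)\to(0,\infty)$ that is differentiable, convex and strictly decreasing. When assigned a point $x$, he chooses an effort $e\ge0$ and observes $f(x)+\sigma_i(e)\xi_i$. The $\xi_i$ have mean $0$ and variance $1$, and are independent of each other and of $\theta$. Their distributions are otherwise arbitrary, and may be known to the workers. Worker $i$ has \emph{diminishing returns} if $1/\sigma_i^2$ is concave.
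\end{definition}

\begin{definition}[Plan]
A \emph{plan} selects workers, numbered $1,\dots,n$, and gives each a point $x_i\in\D$ and an effort $e_i\ge0$, where the points span $\R^d$. Its \emph{cost} is $L+\sum_ie_i$, where
\[
L=\tr(MG^{-1}),\qquad G=\sum_i x_ix_i^\top/\sigma_i(e_i)^2 .
\]
Here $L$ is the expected loss of weighted least squares. $\OPT$ is the least cost of a plan, which we assume is attained.
\end{definition}

Given a plan, define the \emph{stake} $a_i$ and the \emph{price} $\pi_i$ of worker $i$ by
\[
a_i=-\frac{\sigma_i(e_i)}{2\sigma_i'(e_i)}>0,\qquad \pi_i=\frac{a_i}{\sigma_i(e_i)^2}.
\]
As observed in \cite{CDP}, $e_i$ is the unique minimizer of the strictly convex function $e\mapsto\pi_i\sigma_i(e)^2+e$. The minimum is $a_i+e_i$.

\begin{definition}[Mechanism]
A \emph{mechanism} is a public plan together with possibly randomized payments $p_i(y_1,\dots,y_n)\in\R$, which depend on the reported labels. A worker \emph{complies} if he exerts $e_i$ and reports what he observes. The mechanism has \emph{zero surplus} if, when all comply, $\E[p_i]=e_i$ for every $i$ and $\theta$. It has \emph{bounded risk} if, when all comply, $\sup_\theta\E[p_i^2]<\infty$ for every $i$.
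\end{definition}

Under zero surplus the workers are just willing to participate, and the Statistician's loss plus payments equals the cost of the plan.

\subsection{Incentives}

Once labels can be fabricated, we cannot ask that compliance be optimal for each $\theta$ separately, since a worker who knows $\theta$ has no need to measure. We model the workers' ignorance by the prior $\theta\sim N(0,R^2I)$, and let $R\to\infty$.

\begin{definition}[Resilience]
A \emph{strategy} of a coalition $S$ consists of efforts $(e_i')_{i\in S}$ and a possibly randomized map from all the observations of $S$ to all its reports. Its \emph{utility} is $\E\sum_{i\in S}(p_i-e_i')$, with the workers outside $S$ complying. We consider all strategies whose total payment is integrable. A mechanism \emph{resists} $S$ if the supremum of this utility, minus the utility of compliance, tends to $0$ as $R\to\infty$. It is \emph{$k$-resilient} if it resists every coalition of at most $k$ workers.
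\end{definition}

\begin{remark}[Variants]
If a zero-surplus mechanism resists $S$, then compliance also maximizes the utility of $S$ in the worst case over $\theta$, because a minimum is at most an average. Asking only for labels loses no generality among protocols in which workers measure first and communicate afterwards. The intended behavior in such a protocol makes the payments functions of the labels, and a coalition can act as though its labels were different.
\end{remark}

We write $u_i=y_i-f(x_i)$ for the error in the $i$th report, and use the following fact repeatedly. The errors of complying outsiders are centered and independent of $u_S$. Hence, for any symmetric matrix $A$,
\begin{equation}\label{eq:block}
\E[u^\top Au]=\E[u_S^\top A_{SS}u_S]+\sum_{j\notin S}A_{jj}\E[u_j^2],
\end{equation}
and the coalition has no influence on the last sum.

\section{Optimal Estimation against $d$ Colluders: the Mechanism}

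We need two conditions on the plan: the members of a coalition should not be able to check each other, and the outsiders should be able to check them.

\begin{definition}
A plan is \emph{$k$-generic} if every $k$ of its points are linearly independent. It is \emph{$k$-dispersed} if, for every set $S$ of at most $k$ workers,
\[
\sum_{i\in S}\pi_ix_ix_i^\top\preceq\frac17\sum_{i=1}^n\pi_ix_ix_i^\top .
\]
\end{definition}

\begin{theorem}\label{thm:pos}
For every $k$-generic, $k$-dispersed plan there are payments, computable in polynomial time and independent of the noise distributions, such that:
\begin{enumerate}
\item the mechanism has zero surplus;
\item it is $k$-resilient, and a coalition of at most $k$ workers that changes its efforts strictly loses as $R\to\infty$;
\item the utility of a coalition is unchanged if the outsiders exert other efforts and report truthfully.
\end{enumerate}
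\end{theorem}

For example, consider trigonometric polynomials of degree $m$, so that $d=2m+1$, with a uniform test point and $n\ge7d^2$ identical workers with diminishing returns. In the orthonormal basis, $M=I$ and $|x|^2=d$. Every plan has $L\ge d^2/\tr G=d/\sum_i\sigma(e_i)^{-2}$, so some plan with equal efforts and equally spaced points is optimal. That plan is $d$-dispersed because $\sum_ix_ix_i^\top=nI$. It is $d$-generic because a nonzero trigonometric polynomial of degree $m$ has at most $2m$ roots. So exactly $\OPT$ is attained against every coalition of $d$ workers. Corollary~\ref{cor} below treats general instances.

\begin{proof}[Proof of Theorem~\ref{thm:pos}]
In this proof, multiply $x_i$ and the label of worker $i$ by $\sqrt{\pi_i}$. Let $X$ have rows $x_i^\top$, and put
\[
H=X(X^\top X)^{-1}X^\top,\qquad P=I-H,\qquad N_{ij}=P_{ij}^2 .
\]
Dispersion says that $H_{SS}\preceq I/7$ whenever $|S|\le k$. Since $\sum_jH_{ij}^2=H_{ii}$, the $i$th row of $I-N$ has absolute sum $3H_{ii}-2H_{ii}^2\le3/7$. By the Neumann series, $N$ is invertible and every row of $N^{-1}-I$ has absolute sum at most $3/4$. Let $r=Py=Pu$ be the vector of residuals. We pay
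\[
p_i=e_i+a_i-\sum_j(N^{-1})_{ij}\,r_j^2 .
\]

Fix $S$ with $|S|\le k$, and let $q=N^{-1}\mathbf 1_S$. The total deducted from $S$ is $u^\top Qu$, where $Q=P\,\mathrm{diag}(q)P$. This matrix has two properties. First,
\[
Q_{jj}=(Nq)_j=\mathbf 1\{j\in S\}.
\]
Taking $S=\{i\}$ gives $\E[p_i]=e_i+a_i-\pi_i\sigma_i(e_i)^2=e_i$, which is Property~1. Property~3 follows from \eqref{eq:block}. Second, $Q_{SS}\succeq0$. Indeed, let $v$ be supported on $S$. Since $\|q-\mathbf 1_S\|_\infty\le3/4$ and $P_{SS}\succeq\frac67I$,
\[
v^\top Qv\ \ge\ v_S^\top(P_{SS})^2v_S-\tfrac34|Pv|^2\ \ge\ \left(\tfrac67-\tfrac34\right)|Pv|^2 .
\]

Now let $S$ exert efforts $e_S'$. It observes $\mu+\epsilon$, where $\mu=X_S\theta$ and $\epsilon_i=\sqrt{\pi_i}\sigma_i(e_i')\xi_i$. Its error $u_S$ is $\epsilon$ minus a randomized function of the observation. As $Q_{SS}\succeq0$, the best such function is $m=\E[\epsilon\mid\mu+\epsilon]$. So its utility is at most
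\begin{equation}\label{eq:util}
\sum_{i\in S}\Big(e_i+a_i-e_i'-\pi_i\sigma_i(e_i')^2\Big)+\E[m^\top Q_{SS}m].
\end{equation}
The sum is zero at $e_S'=e_S$ and negative elsewhere. It remains to show that $\E|m|^2\to0$, uniformly in $e_S'$.

The rows of $X_S$ are independent, so $X_SX_S^\top\succeq s^2I$ for some $s>0$. By Pinsker's inequality, the laws of $\mu$ and $\mu+v$ are within total variation distance $|v|/(2Rs)$ for any fixed $v$. Let $\phi$ be the sign of $m_i$, as a function of the observation. Since $\E[\epsilon_i\phi(\mu)]=0$,
\[
\E|m_i|=\E\big[\epsilon_i\big(\phi(\mu+\epsilon)-\phi(\mu)\big)\big]\le\frac{\E|\epsilon|^2}{Rs}.
\]
Splitting according to whether $\epsilon_i^2\le R$, we obtain
\[
\E[m_i^2]=\E[\epsilon_im_i]\le\frac{\E|\epsilon|^2}{\sqrt R\,s}+\Big(\E\big[\epsilon_i^2\mathbf 1\{\epsilon_i^2>R\}\big]\cdot\E[\epsilon_i^2]\Big)^{1/2}.
\]
This tends to $0$ uniformly in the efforts, because $|\epsilon_j|\le\sqrt{\pi_j}\sigma_j(0)|\xi_j|$ for every $j$.
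\end{proof}

Both conditions on the plan can be arranged at little cost when no single worker is large. Call $\D$ \emph{rich} if each of its nonempty relatively open subsets spans $\R^d$. Linear and polynomial regression over a cube or a ball have this property.

\begin{corollary}\label{cor}
Let $\D$ be rich and $0<\delta\le1/3$. Suppose that in an optimal plan no worker has more than a fraction $\delta^3/(2d^2)$ of the total precision $\sum_i\sigma_i(e_i)^{-2}$, or of the total price $\sum_i\pi_i$. Then there is a $d$-resilient zero-surplus mechanism of cost at most $(1+4\delta)\OPT$.
\end{corollary}

\begin{proof}
We keep the efforts and redraw the points. Let $\nu$ pick $x_i$ with probability proportional to the precision of $i$. By the Kiefer--Wolfowitz theorem \cite{KW}, there is a distribution $\nu_0$ on $\{x_i\}$ whose second moment matrix $\Gamma_0$ satisfies $x_i^\top\Gamma_0^{-1}x_i\le d$ for all $i$. Draw new points $x_i'$ independently from $(1-\delta)\nu+\delta\nu_0$. Let $\Gamma$ be the second moment matrix of this mixture, and $v_i=\Gamma^{-1/2}x_i'$. Then $\E[v_iv_i^\top]=I$ and $|v_i|^2\le d/\delta$.

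If $\omega$ is the vector of precision shares, or the vector of price shares, then
\[
\E\Big\|\sum_i\omega_iv_iv_i^\top-I\Big\|_F^2\le\sum_i\omega_i^2\,\E|v_i|^4\le\frac{\delta^3}{2d^2}\cdot\frac{d^2}{\delta}=\frac{\delta^2}2 .
\]
So for some draw both weighted sums are within $\delta$ of $I$ in operator norm. The first bound makes the new information matrix at least $(1-\delta)^2G$. By the second, any $d$ workers carry at most a fraction $\delta^2/(2(1-\delta))\le1/12$ of $\sum_i\pi_ix_i'x_i'^\top$.

By richness, proper subspaces are nowhere dense in $\D$. We can therefore perturb the points one at a time, by arbitrarily little, to make the plan $d$-generic. Since $1/12<1/7$ and $(1-\delta)^{-2}<1+4\delta$, Theorem~\ref{thm:pos} completes the proof.
\end{proof}

\section{Estimation against $d+1$ Colluders: the Barrier}

No plan is $(d+1)$-generic, so Theorem~\ref{thm:pos} stops at $k=d$. We now show that every mechanism stops there.

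\begin{theorem}\label{thm:neg}
Let the noise be Gaussian. In every $(d+1)$-resilient mechanism with bounded risk, every worker with $x_i\ne0$ has $e_i=0$.
\end{theorem}

The theorem allows any number of workers and any points. The payments may be asymmetric, discontinuous and tailored to Gaussian noise, and they may leave any surplus.

\emph{In the rest of the paper the noise is Gaussian, and $x_i$ and the label of worker $i$ are divided by $\sigma_i(e_i)$.} Compliance then produces $y=X\theta+g$ with $g\sim N(0,I_n)$, and $G=X^\top X$. Effort $e$ gives worker $i$ the precision $t_i(e)=\sigma_i(e_i)^2/\sigma_i(e)^2$, which satisfies $t_i(e_i)=1$ and $t_i'(e_i)=1/a_i$.

The first step extracts a quadratic form from an arbitrary payment.

\begin{lemma}\label{lem:quad}
For every mechanism with bounded risk there are symmetric $n\times n$ matrices $A^1,\dots,A^n$ with $A^iX=0$ and the following property. If the mechanism resists $S$, then $A^S=\sum_{i\in S}A^i$ satisfies:
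\begin{enumerate}
\item[(i)] $(A^S)_{SS}\succeq0$;
\item[(ii)] $z^\top A^Sz=0$ for every $z$ supported on $S$ with $X^\top z=0$;
\item[(iii)] $A^S_{jj}=a_j$ for every $j\in S$ with $e_j>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Replace each payment by its mean given the reports, and define
\[
\psi^i(\theta)=\E_g[p_i(X\theta+g)\,g],\qquad A^i(\theta)=-\tfrac12\E_g[p_i(X\theta+g)(gg^\top-I)].
\]
Both are bounded functions of $\theta$, by bounded risk and Cauchy--Schwarz. Differentiating the Gaussian density shows that the Jacobian of $\psi^i$ is $-2A^i(\theta)X$. Integration by parts under $\theta\sim N(0,R^2I)$ then gives
\[
-2\,\E[A^i(\theta)]X=R^{-2}\,\E[\psi^i(\theta)\theta^\top]=O(1/R).
\]
Choose a sequence $R\to\infty$ along which every $\E[A^i(\theta)]$ converges, and call the limits $A^i$. Then $A^iX=0$.

For small symmetric $C$, the density of $N(0,I+C)$ relative to $N(0,I)$ is $1+\frac12(g^\top Cg-\tr C)$, plus a remainder of $L^2$ norm $O(\|C\|^2)$. Suppose that a strategy of $S$ gives $u$ the distribution $N(0,I+C)$ for every $\theta$. It changes the expected payment to $i$ by $-\tr(A^i(\theta)C)+O(\|C\|^2)$, uniformly in $\theta$. If the mechanism resists $S$, we conclude that
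\[
-\tr(A^SC)+\sum_{j\in S}(e_j-e_j')\le O(\|C\|^2).
\]
We apply this to three strategies, and let $s\to0$ in each.

(i) For $v$ supported on $S$ and $s>0$, the coalition adds independent noise $N(0,svv^\top)$. Then $C=svv^\top$, so $v^\top A^Sv\ge0$.

(ii) The coalition replaces its observations $y$ by $y+s\,zz^\top y$. As $z^\top y=z^\top g$, we have $C=2szz^\top+O(s^2)$. Both signs of $s$ are allowed, so $z^\top A^Sz=0$.

(iii) Worker $j$ exerts $e_j-s$. The only nonzero entry of $C$ is $C_{jj}=s/a_j+o(s)$, and the effort saved is $s$. Both signs are allowed, so $A^S_{jj}=a_j$.
\end{proof}

The second step is an identity that will let us add up condition (ii) over all coalitions. Let $U$ be an $n\times d$ matrix with orthonormal columns and the same column space as $X$, and let $h_i$ be the squared norm of its $i$th row. For $|T|=d$ put $w_T=\det(U_T)^2$. For $|S|=d+1$ let $z_S$ be the vector supported on $S$ that is defined by
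\[
z_S^\top v=\det[\,U_S\ \ v_S\,]\qquad\text{for all }v\in\R^n .
\]
This determinant vanishes when $v$ is in the column space of $U$, so $X^\top z_S=0$.

\begin{lemma}\label{lem:det}
We have $\sum_Tw_T=1$ and $\sum_{T\ni i}w_T=h_i$. Moreover, for every symmetric $A$ with $AX=0$ and every $i$,
\[
\sum_{S\ni i,\ |S|=d+1}z_S^\top Az_S=h_i\tr A+A_{ii}.
\]
\end{lemma}

\begin{proof}
Let $Y$ be any matrix with orthonormal columns, and let $Y_i^\top$ be its $i$th row. By the Cauchy--Binet formula, the squares of its maximal minors sum to $1$, and those that omit row $i$ sum to $\det(I-Y_iY_i^\top)=1-|Y_i|^2$. Those that use row $i$ therefore sum to $|Y_i|^2$. Taking $Y=U$ gives the first two claims. Taking $Y=[\,U\ \ v\,]$, for a unit vector $v$ with $X^\top v=0$, gives
\[
\sum_{S\ni i}(z_S^\top v)^2=h_i+v_i^2 .
\]
This is the last claim for $A=vv^\top$. By the spectral theorem, every symmetric $A$ with $AX=0$ is a linear combination of such matrices.
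\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
Take the matrices of Lemma~\ref{lem:quad}. Applying Lemma~\ref{lem:det} to $A^i$ and summing over $i$,
\[
\sum_{|S|=d+1}z_S^\top A^Sz_S=\sum_i\big(h_i\tr A^i+A^i_{ii}\big)=\sum_j\Big(\sum_ih_iA^i_{jj}+A^j_{jj}\Big).
\]
The first two claims of Lemma~\ref{lem:det} give
\[
\sum_{|T|=d}w_TA^{T\cup\{j\}}_{jj}=\sum_ih_iA^i_{jj}+(1-h_j)A^j_{jj}.
\]
Combining the two displays,
\begin{equation}\label{eq:key}
\sum_{|S|=d+1}z_S^\top A^Sz_S=\sum_j\sum_{|T|=d}w_TA^{T\cup\{j\}}_{jj}+\sum_jh_jA^j_{jj}.
\end{equation}
Every coalition in \eqref{eq:key} has at most $d+1$ members. The left side is zero by (ii), and every term on the right is nonnegative by (i). Hence $h_jA^j_{jj}=0$ for all $j$. If $x_j\ne0$, then $h_j>0$, so $A^j_{jj}=0\ne a_j$. By (iii), $e_j=0$.
\end{proof}

\begin{remark}[The gain does not vanish with $n$]
Suppose that identical workers are asked for the same effort $e>0$, with stake $a$, and that $\E[p_i^2]\le V$ for all $i$ and $\theta$. Suppose also that no coalition of size at most $d+1$ gains more than $\gamma$ in the limit. The proof of Lemma~\ref{lem:quad} then gives $A^S_{jj}\ge a-\eta$ and $z_S^\top A^Sz_S\le\eta|z_S|^2$, where $\eta\to0$ as $\gamma\to0$ at a rate depending only on $\sigma,e,d,V$. Since $\sum_S|z_S|^2=n-d$, identity \eqref{eq:key} gives $(n-d)\eta\ge(n+d)(a-\eta)$, and so $\eta\ge a/2$. Thus $\gamma$ has a positive lower bound that is independent of $n$ and of the points.
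\end{remark}

\subsection{Computing Resilient Mechanisms}

The Statistician may know that only certain coalitions can form. We show that the conditions of Lemma~\ref{lem:quad} are also sufficient, so that her problem is a semidefinite program. In particular, \emph{any family of coalitions that can be deterred at some price can be deterred for free.}

\begin{theorem}\label{thm:sdp}
Suppose that the workers have diminishing returns. Fix a plan with positive efforts and a family $\mathcal S$ of coalitions. The following are equivalent.
\begin{enumerate}
\item Some payments with bounded risk resist every $S\in\mathcal S$.
\item There are symmetric matrices $A^i$ with $A^iX=0$, and $d\times d$ matrices $B_S\succeq0$, such that $(A^S)_{SS}=X_SB_SX_S^\top$ and $A^S_{jj}=a_j$ whenever $j\in S\in\mathcal S$.
\item Some quadratic payments with bounded risk and zero surplus resist every $S\in\mathcal S$.
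\end{enumerate}
\end{theorem}

The proof uses a bound on what a coalition can achieve by pooling. The signs in it will be needed in Section~\ref{sec:beyond}.

\begin{lemma}\label{lem:pool}
Suppose that the workers have diminishing returns. Let $B\succeq0$ be such that $q_i=\|x_i\|_B^2\le a_i$ for all $i\in S$, with equality if $e_i>0$. Then, for all signs $\chi_i\in\{\pm1\}$, every strategy of $S$ satisfies
\[
\E\Big\|\sum_{i\in S}\chi_ix_iu_i\Big\|_B^2+\sum_{i\in S}e_i'\ \ge\ \sum_{i\in S}(q_i+e_i)-4\sum_{i:\chi_i=-1}q_i-\frac{\tr B}{R^2}.
\]
Under compliance the left side equals $\sum_{i\in S}(q_i+e_i)$.
\end{lemma}

\begin{proof}
Put $t_i=t_i(e_i')$, $K=\sum_{i\in S}\chi_ix_ix_i^\top$ and $J=R^{-2}I+\sum_{i\in S}t_ix_ix_i^\top$. The vector inside the norm is the error of an estimate of $K\theta$. Given the observations of $S$, the posterior covariance of $\theta$ is $J^{-1}$. Since $(K-J)J^{-1}(K-J)\succeq0$, the expected squared norm is at least
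\[
\tr(BKJ^{-1}K)\ \ge\ 2\tr(BK)-\tr(BJ)=\sum_{i\in S}(2\chi_i-t_i)q_i-\frac{\tr B}{R^2}.
\]
Concavity gives $a_i(t_i-1)\le e_i'-e_i$. Hence $q_i(t_i-1)\le e_i'-e_i$, because either $q_i=a_i$, or $e_i=0$ and $t_i\ge1$. Adding these inequalities proves the bound. Under compliance the $u_i$ are independent with unit variance, which gives the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sdp}]
Assume 1. By Lemma~\ref{lem:quad}(i) and (ii), $(A^S)_{SS}$ is positive semidefinite and vanishes on the kernel of $X_S^\top$. It therefore has the form $X_SB_SX_S^\top$ with $B_S\succeq0$, and (iii) completes 2. Assume 2, and pay $p_i=e_i+\tr A^i-y^\top A^iy$. As $y^\top A^iy=u^\top A^iu$, these payments have bounded risk and zero surplus. By \eqref{eq:block} and Lemma~\ref{lem:pool} with all signs positive, $S$ gains at most $\tr(B_S)/R^2$. This gives 3, which trivially implies 1.
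\end{proof}

\section{Estimation against Large Coalitions: the Remedies}\label{sec:beyond}

In this section the workers have diminishing returns, and we fix an optimal plan. Let $\hat\theta=G^{-1}X^\top y$, $\Lambda=G^{-1}MG^{-1}$ and $\ell_i=\|x_i\|_\Lambda^2$. Then
\[
\|\hat\theta-\theta\|_M^2=\Big\|\sum_ix_iu_i\Big\|_\Lambda^2,\qquad\sum_i\ell_i=L .
\]
The derivative of the cost of the plan with respect to the effort of $i$ is $1-\ell_i/a_i$. By optimality $\ell_i\le a_i$, with equality if $e_i>0$. So Lemma~\ref{lem:pool} applies with $B=\Lambda$, and a mechanism resists $S$ whenever the expected payment to $S$ is
\begin{equation}\label{eq:own}
\text{a constant}\ -\ \E\Big\|\sum_{i\in S}x_iu_i\Big\|_\Lambda^2 .
\end{equation}
Very little outside knowledge is needed to achieve this.

\begin{theorem}\label{thm:trust}
In each of the following cases there is a zero-surplus mechanism of cost $\OPT$, with bounded risk, that resists the stated coalitions.
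\begin{enumerate}
\item The workers are divided into two known pools, the points of each pool span $\R^d$, and the coalitions are all sets contained in one pool.
\item The Statistician is given two independent unbiased labels of bounded variance, at points that she chooses secretly, and the coalitions are all sets of workers. Here her expected loss plus payments is $\OPT$ whatever the workers do.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Let $W_1,W_2$ be the pools and $\hat\theta_1,\hat\theta_2$ their least squares estimates. Pay $i\in W_1$
\begin{equation}\label{eq:pool}
p_i=c_i-\Big\langle x_i(y_i-x_i^\top\hat\theta_2),\ \sum_{j\in W_1}x_j(y_j-x_j^\top\hat\theta_2)\Big\rangle_\Lambda ,
\end{equation}
and pay $W_2$ symmetrically. The deductions are quadratic forms in $u$, so the risk is bounded and the $c_i$ can be set for zero surplus. A coalition $S\subseteq W_1$ does not affect $\hat\theta_2$, so \eqref{eq:block} gives \eqref{eq:own}. The same holds in $W_2$.

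2. Draw $x',x''$ independently and uniformly from a basis contained in $\D$, with second moment matrix $\Gamma$, and let $y',y''$ be their labels. Put $Z'=\hat\theta+\Gamma^{-1}x'(y'-x'^\top\hat\theta)$, and define $Z''$ likewise. Given $\theta$ and the reports, $Z'$ and $Z''$ are independent with mean $\theta$. Pay
\[
p_i=e_i+\ell_i-\Big\langle x_i(y_i-x_i^\top Z'),\ \sum_jx_j(y_j-x_j^\top Z'')\Big\rangle_\Lambda .
\]
This depends on the labels only through their errors, and has bounded risk. Given $\theta$ and the reports, its mean is $e_i+\ell_i-\langle x_iu_i,\sum_jx_ju_j\rangle_\Lambda$. This yields zero surplus and \eqref{eq:own}. These means sum to $\OPT-\|\hat\theta-\theta\|_M^2$, which proves the last claim.
\end{proof}

Suppose finally that the Statistician has no outside knowledge. The workers are partitioned into \emph{cartels} of size at most $k$, unknown to her, and each cartel acts as one player. By Theorem~\ref{thm:neg} she cannot make collusion worthless, but she can pay for it to be declared. The idea is to put the small declared groups in one pool and the large ones in the other. A cartel can pretend to be several smaller groups, but it cannot pretend to be a larger one. So only the cartels in the second pool can arrange to straddle the two pools, and only they need to be paid.

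Let $h=\max_ih_i$, $\beta=\sqrt{dh}+kh$ and $\varepsilon=nk^3h\beta$. If $h=O(d/n)$, as in the trigonometric example, then $\varepsilon\to0$ whenever $n/(k^6d^4)\to\infty$.

\begin{theorem}\label{thm:confess}
Suppose that the workers are identical, that the optimal plan uses all $n$ of them, and that $\varepsilon$ is below an absolute constant. There is a two-stage mechanism such that, for every partition into cartels of size at most $k$:
\begin{enumerate}
\item if the other cartels declare themselves truthfully and comply, then a cartel's largest gain from doing otherwise tends to $0$ as $R\to\infty$;
\item in this equilibrium every worker has nonnegative expected utility, and expected loss plus payments is at most $\OPT+(2+O(\varepsilon))L\le(3+O(\varepsilon))\OPT$.
\end{enumerate}
\end{theorem}

\begin{proof}
All implied constants are absolute. Since $nh\ge\sum_ih_i=d$, we have $k/n\le kh\le\beta\le\varepsilon$. Call the pairs $(x_i,e_i)$ of the plan \emph{jobs}. Put $v_i=G^{-1/2}x_i$, $\Gamma_T=\sum_{i\in T}v_iv_i^\top$ and $M'=G^{-1/2}MG^{-1/2}$, so that $|v_i|^2=h_i$ and $\tr M'=L$.

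Pair up the jobs, leaving out at most one, and split each pair at random between two halves. The difference of the two resulting matrices $\Gamma$ has expected squared Frobenius norm at most $\sum_ih_i^2\le dh$. We can therefore order the jobs so that, whenever $n/2-k<m\le n/2$, the first $m$ of them have $\Gamma=I/2+O(\beta)$ in operator norm.

\emph{The mechanism.} Each worker names a set of at most $k$ workers that contains him. A set is a \emph{group} if all its members name it, and the remaining workers are groups of one. Sort the groups by increasing size, breaking ties by least member. Let $W_1$ be the longest initial run of groups containing at most $n/2$ workers, and let $W_2$ be the rest. Distribute the first $|W_1|$ jobs uniformly at random within $W_1$, and the other jobs within $W_2$. From now on we index workers by their jobs.

Pay as in \eqref{eq:pool}, but also deduct from each worker $2\rho$ times the residual sum of squares of the \emph{other} pool's regression. Set the $c_i$ for zero surplus. Then give each member of $W_2$ a bonus $b$. Here
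\[
\rho=C_1Lkh\beta,\qquad b=4(1+C_2\beta)L/n+3k^2\rho ,
\]
for sufficiently large constants $C_1,C_2$. The bonuses total at most $(n/2+k)b=(2+O(\varepsilon))L$, which proves Property~2.

\emph{The second stage.} A cartel inside one pool cannot affect its new deduction. By Theorem~\ref{thm:trust}, it earns at most $o(1)$ beyond its bonuses. Now let $S$ meet both pools, in $S_1$ and $S_2$. By \eqref{eq:block} it suffices to study its total deduction $Q(u)$ for $u$ supported on $S$. Let $\omega_j=\sum_{i\in S_j}v_iu_i$, so that $|\omega_j|^2\le kh|u_{S_j}|^2$. The deductions \eqref{eq:pool} from $S_1$ add up to
\[
\big\langle\omega_1-\Gamma_{S_1}\Gamma_{W_2}^{-1}\omega_2,\ \omega_1-\Gamma_{W_1}\Gamma_{W_2}^{-1}\omega_2\big\rangle_{M'}
=\langle\omega_1,\omega_1-\omega_2\rangle_{M'}+O(Lkh\beta|u|^2).
\]
Together with those from $S_2$, they are within $\rho|u|^2$ of $\|\omega_1-\omega_2\|_{M'}^2$. The residual sum of squares of pool $j$ is $|u_{S_j}|^2-\omega_j^\top\Gamma_{W_j}^{-1}\omega_j$, which lies between $|u_{S_j}|^2/2$ and $|u_{S_j}|^2$. So the new deductions total between $\rho|u|^2$ and $2k\rho|u|^2$, and
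\[
\|\omega_1-\omega_2\|_{M'}^2\ \le\ Q(u)\ \le\ \|\omega_1-\omega_2\|_{M'}^2+3k\rho|u|^2 .
\]
Apply the upper bound to compliance. For any other strategy, apply the lower bound and Lemma~\ref{lem:pool}, with $B=\Lambda$ and negative signs on $S_1$. It follows that $S$ earns at most $4\sum_{i\in S_1}\ell_i+3k^2\rho+o(1)$ beyond its bonuses. A random job of $W_1$ has
\[
\E[\ell_i]=\tr(M'\Gamma_{W_1})/|W_1|\le(1+C_2\beta)L/n .
\]
So, in expectation over the assignment of jobs, these earnings are at most $|S_1|b+o(1)$.

\emph{The first stage.} If the others are truthful, all that a cartel $S$ can do is split itself into smaller groups. Suppose that truthfulness puts $S$ in $W_1$. After a split, the workers up to and including any piece are among those who were up to and including $S$. So every piece is in $W_1$, and nothing is gained. Suppose instead that truthfulness puts $S$ in $W_2$, where it earns $|S|b$. After any split it earns at most $|S_2|b+|S_1|b+o(1)$. This proves Property~1.
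\end{proof}

\subsection{Discussion and Extensions}

Theorems~\ref{thm:pos}--\ref{thm:sdp} use neither the Statistician's estimator nor the optimality of her plan. They apply equally to ordinary least squares, to budget constraints, and to plans computed by approximation algorithms.

Theorem~\ref{thm:pos} assumes that a worker can measure only the point that he is given. Its guarantee is also a limit. For a prior of finite width $R$, the last term of \eqref{eq:util} is small once $Rs$ is large, where $s$ is the least singular value of the coalition's points. The perturbation in Corollary~\ref{cor} can leave $s$ very small, so well-separated points are preferable when they are available.

As in \cite{CDP}, realized payments may be negative. Moreover, without trusted labels our mechanisms cannot make compliance the only equilibrium: if everybody adds the same linear function to his label, the payments do not change.

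Theorem~\ref{thm:neg} concerns continuous effort and plans announced in advance. We do not know whether secret or adaptively chosen points can raise the threshold. We also leave open the best constant in Theorem~\ref{thm:confess}, and its extension to unequal workers.

\end{document}
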